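\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Barron}{\mathbb{B}^r_{\mathcal{G},\theta}(X)}
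\allowdisplaybreaks

\begin{document}

\title[Infratype and random feature models]{Infratype characterizes the approximation rate of\\ Banach space-valued random feature models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neufeld and Schmocker bounded the approximation error of a Banach space-valued random feature model in terms of the Rademacher type of the space. Their bound uses a Monte Carlo readout, although the model allows the readout to be trained. We determine exactly in which real separable Banach spaces the bound holds for trained readouts. For $1<r\leq 2$, every element of every Barron space of order $r$ can be approximated at the rate $N^{-(1-1/r)}$ if and only if the space has \emph{infratype} $r$. By two theorems of Talagrand, type is therefore necessary for $r<2$, but not for $r=2$.

The upper bound holds in every such space. It controls the error by a vector balancing constant of the feature map, for every initialization and without logarithmic factors. As an application, we obtain rates faster than $N^{-1/2}$ for random neural networks in the uniform norm, including derivatives, with constants that do not depend on the distribution of the weights and biases.
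\end{abstract}

\maketitle

\section{Introduction}

A \emph{random feature model} draws the parameters of its features at random and fits only the coefficients in front of them, which form the linear readout (see \cite{rahimi07,rahimi08}). The standard way to bound its error goes back to Maurey and Barron (see \cite{pisier81,barron93}): one writes the target as an expectation and replaces it by an empirical mean. Neufeld and Schmocker carried this out for features with values in a Banach space $X$. If $X$ has type $t\in(1,2]$ and $x$ belongs to the Barron space $\Barron$, then \cite[Theorem~4.5]{NS} provides a model $G_N$ with $N$ random parameters such that
\begin{equation}\label{EqNS}
\E\left[\Vert x-G_N\Vert_X^r\right]^{\frac1r}\leq C\,\frac{\Vert x\Vert_{\Barron}}{N^{1-\frac{1}{\min(r,t)}}}.
\end{equation}
Related rates for scalar-valued features can be found in \cite{chen}.

The readout behind \eqref{EqNS} is not trained, since its $n$-th coefficient depends only on the $n$-th parameter. The model itself allows each coefficient to depend on all the parameters, and training methods such as least squares use this freedom. This leads to the question of this paper: \emph{in which Banach spaces does \eqref{EqNS} hold when the readout is trained?} The answer is that the average over signs in the definition of type has to be replaced by the minimum over signs.

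Our first contribution is an \emph{approximation rate} which needs no geometric assumption on $X$, stated in Theorem~\ref{ThmAR}. The type constant is replaced by a number which measures how well $N$ weighted features can be balanced by a choice of signs. The bound is valid for every initialization and has no logarithmic factor. Moreover, the readout is no larger than the Monte Carlo readout, up to a constant. In particular, \eqref{EqNS} holds in every space of infratype $t$.

Our second and main contribution is the \emph{converse}, stated in Theorem~\ref{ThmMain}. If $X$ fails to have infratype $r\in(1,2]$, then there are a feature map, an initialization, and a target in $\Barron$ for which no readout, however large, attains the rate $N^{-(1-1/r)}$. Together with Theorem~\ref{ThmFixed} and the results of Talagrand in \cite{talagrand92,talagrand04}, this answers the question for all $r\in(1,\infty)$ and $t\in(1,2]$ (see Corollary~\ref{CorAnswer}):
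\begin{center}
\begin{tabular}{l|l}
Exponents & \eqref{EqNS} holds if and only if $X$ has\\ \hline
$r\leq t$ and $r<2$ & type $r$\\
$r=t=2$ & infratype $2$, which is strictly weaker than type $2$\\
$r>t$ & equal-norm infratype $t$, which is strictly weaker than infratype $t$
\end{tabular}
\end{center}

Since Theorem~\ref{ThmAR} involves only the feature map, it also applies in $C^k$-spaces, which have trivial type. For such spaces, \cite{NS} proves universal approximation but no rate. We show that random ReLU$^q$ networks attain there the exponent of Siegel \cite{siegel} for fully trained networks whenever this exponent is below $1-1/r$ (see Corollary~\ref{CorRN}).

The closest earlier work falls into two groups. In the first, the points are \emph{selected}. The transference principle of discrepancy theory turns good signs into good quadrature nodes by repeated halving (see \cite{abn,reis}, and \cite{smirnov} for a version that moves part of a random sample). Ivanov and Kadets \cite{ivanov} give approximate Carath\'eodory bounds under infratype. They also deduce from the Maurey--Pisier theorem that the supremal type determines the best exponent, which does not decide when this exponent is attained. In the second group, the points are independent and only \emph{reweighted}, as they are here. Rates beyond Monte Carlo are then known for reproducing kernel Hilbert spaces and Sobolev spaces (see \cite{bach17,ehler,krieg,hayakawa,neumayer}). To our knowledge, neither the log-free bound by weighted balancing constants nor the characterization by infratype has appeared before.

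The proofs use several classical tools. The upper bound combines a ghost sample, a sequential coupling based on entropy in the spirit of Marton \cite{marton}, and an iteration on residuals as in boosting. The converse uses Elton's theorem \cite{elton} and the pigeonhole method for partial colorings of Beck \cite{beck} and Spencer \cite{spencer}. Theorems of Elton's kind were previously applied to infratype in \cite{talagrand92,mendelson}.

\subsection{Outline}
Section~\ref{SecSetting} recalls the model and defines the balancing constants. Section~\ref{SecAR} contains the upper bound. Section~\ref{SecChar} contains the characterizations and the application to random neural networks. The proofs are collected in Sections~\ref{SecProofsAR} and~\ref{SecProofsChar}.

\subsection{Notation}
We write $[n]:=\{1,\dots,n\}$, and $\Vert\cdot\Vert_p$ and $\langle\cdot,\cdot\rangle$ denote the $\ell^p$-norm and the inner product of $\R^n$. Throughout, $r\in(1,\infty)$ and $r':=r/(r-1)$, so that $1/r'=1-1/r$. All Banach spaces are real, and $B_X$ is the closed unit ball of $X$. Metric spaces carry their Borel $\sigma$-algebras, and their products carry the product $\sigma$-algebra. A \emph{Rademacher vector} $\epsilon$ is a uniformly distributed element of $\{-1,1\}^n$. Statements about every i.i.d.~sequence refer to sequences on arbitrary probability spaces.

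\section{Random feature models and balancing constants}\label{SecSetting}

Let $X$ be a separable Banach space, let $\Theta$ be a metric space, and let $(\theta_n)_{n\in\N}$ be an i.i.d.~sequence in $\Theta$ with law $\mu$. Moreover, let $\mathcal{G}$ be a finite set of measurable maps $\Theta\to X$. The following two notions are those used in \cite[Theorem~4.5]{NS}.

\begin{definition}
We denote by $\mathcal{RG}_N$ the set of \emph{random feature models}
\[
G_N=\sum_{n=1}^N\sum_{g\in\mathcal{G}}Y_{g,n}\,g(\theta_n),
\]
where the \emph{linear readouts} $Y_{g,n}$ are real-valued and $\sigma(\theta_1,\theta_2,\dots)$-measurable.
\end{definition}

\begin{definition}
A \emph{representation} of $x\in X$ is a map $\xi=\sum_{g\in\mathcal{G}}y_g\,g$, with measurable $y_g:\Theta\to\R$, such that $x=\E[\xi(\theta_1)]$. The \emph{Barron space} $\Barron$ consists of those $x$ for which
\[
\Vert x\Vert_{\Barron}:=\inf_\xi\E\left[\Vert\xi(\theta_1)\Vert_X^r\right]^{\frac1r}<\infty,
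\]
where $\xi$ ranges over the representations of $x$.
\end{definition}

The \emph{Monte Carlo readout} is $Y_{g,n}:=y_g(\theta_n)/N$. Next, we recall three geometric properties, each of which implies the following one.

\begin{definition}
Let $t\in(1,2]$. The space $X$ has \emph{type} $t$, \emph{infratype} $t$, or \emph{equal-norm infratype} $t$ if there is a constant $C$ such that all $N\in\N$ and $x_1,\dots,x_N\in X$ satisfy, respectively,
\begin{align}
\E\Big[\Big\Vert\sum_{n=1}^N\epsilon_nx_n\Big\Vert_X^t\Big]^{\frac1t}&\leq C\Big(\sum_{n=1}^N\Vert x_n\Vert_X^t\Big)^{\frac1t},\notag\\
\min_{s\in\{-1,1\}^N}\Big\Vert\sum_{n=1}^Ns_nx_n\Big\Vert_X&\leq C\Big(\sum_{n=1}^N\Vert x_n\Vert_X^t\Big)^{\frac1t},\label{EqInfra}\\
\min_{s\in\{-1,1\}^N}\Big\Vert\sum_{n=1}^Ns_nx_n\Big\Vert_X&\leq CN^{\frac1t}\max_{n\in[N]}\Vert x_n\Vert_X.\notag
\end{align}
The least constant in \eqref{EqInfra} is denoted by $I_t(X)$.
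\end{definition}

\begin{remark}\label{RemTalagrand}
Talagrand proved that infratype $t$ implies type $t$ if $t<2$ (see \cite{talagrand92}). He also constructed a symmetric sequence space of infratype $2$ which is not of type $2$ (see \cite{talagrand04}).
\end{remark}

We also need two quantities which depend only on one feature map.

\begin{definition}
For a bounded measurable map $g:\Theta\to X$ and $N\in\N$, we define the \emph{balancing constant} and the \emph{lower $\ell^1$-constant} by
\begin{align*}
D_N^r(g)&:=\sup_{\vartheta_1,\dots,\vartheta_N\in\Theta}\ \sup_{\Vert a\Vert_r\leq1}\ \min_{s\in\{-1,1\}^N}\Big\Vert\sum_{n=1}^Ns_na_ng(\vartheta_n)\Big\Vert_X,\\
\beta_N(g)&:=\sup_{\vartheta_1,\dots,\vartheta_N\in\Theta}\ \min_{\Vert a\Vert_1=1}\Big\Vert\sum_{n=1}^Na_ng(\vartheta_n)\Big\Vert_X.
\end{align*}
\end{definition}

The first is non-decreasing and the second is non-increasing in $N$. For $N=1$, both equal $\sup_\vartheta\Vert g(\vartheta)\Vert_X$. If $r\leq2$ and $\mathrm{id}:B_X\to X$ is the inclusion, then $\sup_ND_N^r(\mathrm{id})=I_r(X)$.

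\section{Approximation rates}\label{SecAR}

Good signs show how to discard points from a sample. A random feature model cannot select its parameters, but the next result shows that training the readout makes up for this. We prove it in Section~\ref{SecProofsAR}.

\begin{theorem}[Approximation rates]\label{ThmAR}
Let $g:\Theta\to X$ be bounded and measurable, let $y\in L^r(\mu)$, and let $x:=\E[y(\theta_1)g(\theta_1)]$. Then, for every $N\in\N$, there are measurable functions $Y_1,\dots,Y_N$ of $(\theta_1,\dots,\theta_N)$ such that $G_N:=\sum_{n=1}^NY_ng(\theta_n)$ satisfies
\begin{equation}\label{EqAR}
\E\left[\Vert x-G_N\Vert_X^r\right]^{\frac1r}\leq C_0\,r\,D_N^r(g)\,\frac{\Vert y\Vert_{L^r(\mu)}}{N^{1-\frac1r}}
\qquad\text{and}\qquad
\E\Big[\sum_{n=1}^N|Y_n|^r\Big]^{\frac1r}\leq C_0\,r\,\frac{\Vert y\Vert_{L^r(\mu)}}{N^{1-\frac1r}},
\end{equation}
where $C_0:=2\cdot10^4$.
\end{theorem}

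\begin{remark}
The readout in the proof is not meant to be computed. However, \eqref{EqAR} implies the same bounds, up to a factor $2$, for the minimizer of the convex function $Y\mapsto\Vert x-\sum_nY_ng(\theta_n)\Vert_X^r+D_N^r(g)^r\Vert Y\Vert_r^r$. For $r=2$, this is ridge regression in the norm of $X$.
\end{remark}

\begin{remark}
The factor $rN^{-(1-1/r)}$ is optimal up to an absolute constant. Indeed, let $X:=\R$, $\Theta:=\{0,1\}$, and $g(\vartheta):=\vartheta$, so that $D_N^r(g)=1$. For $N\geq2r$, let $\mu(\{1\})=p:=r/N$ and $y:=p^{-1/r}\one_{\{1\}}$. Then $x=p^{1-1/r}$, and every $G_N$ vanishes with probability at least $(1-p)^N\geq4^{-r}$. Hence, the error is at least $p^{1-1/r}/4\geq rN^{-(1-1/r)}/6$.
\end{remark}

As a first consequence, type can be replaced by infratype in \eqref{EqNS}.

\begin{corollary}[Approximation rates]\label{CorInfra}
Let $X$ have infratype $t\in(1,2]$. Then, for every $x\in\Barron$ and $N\in\N$, there is some $G_N\in\mathcal{RG}_N$ which satisfies \eqref{EqNS} with $C:=2C_0\,r\,I_t(X)$.
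\end{corollary}

Known results on vector balancing can also be inserted into Theorem~\ref{ThmAR} directly.

\begin{example}
Let $X:=(\R^J,\Vert\cdot\Vert_\infty)$, let $g$ take values in $[-1,1]^J$, and let $r>2$. By Spencer's theorem \cite{spencer}, any $n$ vectors in $[-1,1]^J$ have a signed sum of norm at most $C\sqrt{n\ln(2+J/n)}$. Sorting the $|a_n|$ decreasingly and balancing each dyadic block gives
\[
D_N^r(g)\leq C\sum_{1\leq2^j\leq N}2^{j(\frac12-\frac1r)}\sqrt{\ln(2+J2^{-j})}.
\]
Thus, the error in \eqref{EqAR} is at most $C_r\sqrt{\ln(2+J/N)/N}\,\Vert y\Vert_{L^r(\mu)}$. Reis and Rothvoss \cite{reis} obtain this order for selected points, and note that averages of independent samples do not attain it.
\end{example}

\section{Characterization of the approximation rates}\label{SecChar}

We now state the main result. The proofs for this section are in Section~\ref{SecProofsChar}.

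\begin{theorem}[Characterization of infratype]\label{ThmMain}
Let $r\in(1,2]$. For a separable Banach space $X$, the following are equivalent:
\begin{enumerate}
\item\label{Main1} $X$ has infratype $r$.
\item\label{Main2} There is a constant $C$ such that for every $\Theta$, every i.i.d.~sequence $(\theta_n)_{n\in\N}$, every $\mathcal{G}$, every $x\in\Barron$, and every $N\in\N$, some $G_N\in\mathcal{RG}_N$ satisfies
\[
\E\left[\Vert x-G_N\Vert_X^r\right]^{\frac1r}\leq C\,\Vert x\Vert_{\Barron}\,N^{-(1-\frac1r)}.
\]
\item\label{Main3} For every countable discrete $\Theta$, every i.i.d.~sequence $(\theta_n)_{n\in\N}$, every $\mathcal{G}=\{g\}$, and every $x\in\Barron$, we have
\[
\inf_{G_N\in\mathcal{RG}_N}\E\left[\Vert x-G_N\Vert_X^r\right]^{\frac1r}=\mathcal{O}\big(N^{-(1-\frac1r)}\big).
\]
\end{enumerate}
\end{theorem}

Condition~\ref{Main3} requires neither a uniform constant nor a bound on the readout. For exponents below $1-1/r$, there is also a converse for each individual feature map.

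\begin{theorem}[Characterization for a fixed feature map]\label{ThmFixed}
Let $g:\Theta\to X$ be bounded and measurable, let $\mathcal{G}:=\{g\}$, and let $0<\alpha<1-1/r$. Then, the following are equivalent:
\begin{enumerate}
\item\label{Fix1} There is a constant $C$ such that for every law $\mu$, every $y\in L^r(\mu)$, and every $N\in\N$, some $G_N\in\mathcal{RG}_N$ satisfies $\E[\Vert x-G_N\Vert_X^r]^{1/r}\leq CN^{-\alpha}\Vert y\Vert_{L^r(\mu)}$, where $x:=\E[y(\theta_1)g(\theta_1)]$.
\item\label{Fix2} $\beta_N(g)=\mathcal{O}(N^{-\alpha})$.
\item\label{Fix3} $D_N^r(g)=\mathcal{O}(N^{1-1/r-\alpha})$.
\item\label{Fix4} $\sup_{\vartheta_1,\dots,\vartheta_N}\min_{s\in\{-1,1\}^N}\Vert\sum_ns_ng(\vartheta_n)\Vert_X=\mathcal{O}(N^{1-\alpha})$.
\end{enumerate}
Moreover, if \ref{Fix2} holds for some $\alpha>1-1/r$, then $\sup_ND_N^r(g)<\infty$.
\end{theorem}

The two theorems answer the question of the introduction.

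\begin{corollary}\label{CorAnswer}
Let $r\in(1,\infty)$ and $t\in(1,2]$. The bound \eqref{EqNS} can be attained for all $\Theta$, $(\theta_n)_{n\in\N}$, $\mathcal{G}$, $x\in\Barron$, and $N$, with a constant depending only on $X$, $r$, and $t$, if and only if $X$ has
\begin{enumerate}
\item type $r$, in the case $r\leq t$ and $r<2$;
\item infratype $2$, in the case $r=t=2$;
\item equal-norm infratype $t$, in the case $r>t$.
\end{enumerate}
\end{corollary}

\begin{remark}
In Talagrand's space from Remark~\ref{RemTalagrand}, the bound \eqref{EqNS} with $r=t=2$ holds for trained readouts but fails for the Monte Carlo readout. The failure follows from a standard argument. Let $\xi(\theta_1)$ be a uniformly chosen term of $x_1,\dots,x_N$, multiplied by an independent random sign. Then $\sum_{n\leq N}\xi(\theta_n)=\sum_jk_jx_j$, where the law of $(k_j)_j$ is invariant under sign changes and $\E|k_j|\geq1/e$. By Jensen's inequality, the Monte Carlo bound for these representations implies type $2$.
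\end{remark}

\begin{remark}
Equal-norm infratype $t$ is strictly weaker than infratype $t$. For $t<2$, this follows from Remark~\ref{RemTalagrand} and Tzafriri's spaces of equal-norm type $t$ which are not of type $t$ (see \cite{tzafriri}).

For $t=2$, let $X$ be the dual of the $2$-convexified Tsirelson space. It is a weak Hilbert space of cotype $2$ with an unconditional basis, and it is not isomorphic to $\ell^2$ (see \cite{pisier89}). Hence, it fails infratype $2$, since otherwise its normalized basis would be equivalent to that of $\ell^2$. On the other hand, weak Hilbert spaces satisfy $|\det(x_i^*(x_j))_{i,j\leq N}|^{1/N}\leq C$ for $x_j\in B_X$ and $x_i^*\in B_{X^*}$ (see \cite{pisier89}). If $\Vert\sum_ja_jx_j\Vert_X\geq\beta\Vert a\Vert_1$ and $N$ is a power of $2$, the Hahn--Banach theorem lets us choose this matrix as $\beta$ times a Hadamard matrix. Thus $\beta_N(\mathrm{id})=\mathcal{O}(N^{-1/2})$, and Theorem~\ref{ThmFixed} gives equal-norm infratype $2$.
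\end{remark}

\subsection{Random neural networks}

Let $U$ be the closed Euclidean unit ball of $\R^m$ and let $\Theta:=\R^m\times\R$. We equip $C^k(U)$ with the norm $\max_{|\gamma|\leq k}\max_{u\in U}|\partial_\gamma f(u)|$.

\begin{assumption}\label{AssRN}
One of the following holds:
\begin{enumerate}
\item\label{RN1} The activation function $\rho:\R\to\R$ is continuous, bounded, and non-decreasing, and
\[
X:=C^0(U),\qquad g(a,b):=\rho(a^\top\cdot-b),\qquad\alpha:=\frac12+\frac1{2m}.
\]
\item\label{RN2} We have $\rho(s):=\max(s,0)^q$ and integers $0\leq k<q$, and
\[
X:=C^k(U),\qquad g(a,b):=\frac{\rho(a^\top\cdot-b)}{(1+\Vert a\Vert_2+|b|)^q},\qquad\alpha:=\frac12+\frac{2(q-k)+1}{2m}.
\]
\end{enumerate}
\end{assumption}

\begin{corollary}[Approximation rates]\label{CorRN}
Let Assumption~\ref{AssRN} hold and let $1-1/r\neq\alpha$. Then, there is a constant $C$, depending only on $m$, $k$, $\rho$, and $r$, with the following property. For every law $\mu$ of the weights and biases, every $f=\int yg\,d\mu$ with $y\in L^r(\mu)$, and every $N\in\N$, there is a random neural network $G_N=\sum_{n=1}^NY_ng(\theta_n)$ such that
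\[
\E\left[\Vert f-G_N\Vert_X^r\right]^{\frac1r}\leq C\,\frac{\Vert y\Vert_{L^r(\mu)}}{N^{\min(\alpha,1-\frac1r)}}.
\]
\end{corollary}

\begin{remark}
Case~\ref{RN1} covers the $\tanh$ networks with Student's $t$-distributed parameters used in \cite{NS}, as no moments of $\mu$ are required. In case~\ref{RN2}, $\alpha$ is the exponent of \cite[Theorem~3]{siegel} for fully trained networks. For uniformly distributed parameters, $L^2$- and $L^p$-rates are proven in \cite{liu,he}. Those results use the particular distribution and need less integrability of $y$, so they are not contained in Corollary~\ref{CorRN}.
\end{remark}

\section{Proof of results in Section~\ref{SecAR}}\label{SecProofsAR}

\subsection{Proof of Theorem~\ref{ThmAR}}

The first lemma shows that colorings of all subsets can be mixed so as to correlate with a Rademacher vector. The correlation holds for arbitrarily unequal weights, and this is why no logarithm appears.

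\begin{lemma}\label{LemmaCoupling}
Let $M\in\N$ and, for every $S\subseteq[M]$, let $\chi^S\in\{-1,0,1\}^M$ have support $S$. Then, there is a map $b:\{-1,1\}^M\to\conv\{\pm\chi^S:S\subseteq[M]\}$ such that a Rademacher vector $\epsilon$ satisfies
\[
\E\Big[\sum_{n=1}^Mw_nb_n(\epsilon)\one_{\{\epsilon_n=1\}}\Big]\geq\frac1{10}\sum_{n=1}^Mw_n\qquad\text{for all }w_1\geq\dots\geq w_M\geq0.
\]
\end{lemma}

\begin{proof}
Let $S$ be a uniformly distributed subset of $[M]$, and let $Z$ be $\chi^S$ multiplied by an independent random sign. Then $\E[Z]=0$. Let $m_n\in\{-1,0,1\}$ be a median of the conditional law of $Z_n$ given $Z_{<n}:=(Z_1,\dots,Z_{n-1})$, and put $p_n:=\PP[Z_n\neq m_n]$.

We compare this conditional law with the law giving mass $4/5$ to $m_n$ and mass $1/10$ to each other value. By Gibbs' inequality, the Shannon entropy in bits satisfies
\[
H(Z_n\mid Z_{<n})\leq(1-p_n)\log_2\tfrac54+p_n\log_210\leq\tfrac25+3p_n.
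\]
Since $(Z_1,\dots,Z_k)$ determines $S\cap[k]$, its entropy is at least $k$. The chain rule gives $\sum_{n\leq k}p_n\geq k/5$ for every $k\in[M]$, and summation by parts yields
\begin{equation}\label{EqAbel}
\sum_{n=1}^Mw_np_n\geq\frac15\sum_{n=1}^Mw_n.
\end{equation}

Next, let $V_1,\dots,V_M$ be independent uniform variables on $[0,1]$, independent of $Z$. If $Z_n\neq m_n$, let $\epsilon_n$ be the sign of $Z_n-m_n$. If $Z_n=m_n$, choose $\epsilon_n$ as a function of $(Z_{<n},V_n)$ in such a way that $\PP[\epsilon_n=1\mid Z_{<n}]=1/2$. This is possible because $m_n$ is a median. Since $V_{<n}$ is independent of $(Z,V_n)$, we also have $\PP[\epsilon_n=1\mid Z_{<n},V_{<n}]=1/2$. As $\epsilon_{<n}$ is a function of $(Z_{<n},V_{<n})$, it follows that $\epsilon$ is a Rademacher vector. Moreover, $\E[\epsilon_nm_n]=0$, whence
\[
\E[Z_n\one_{\{\epsilon_n=1\}}]=\tfrac12\E[\epsilon_nZ_n]=\tfrac12\E|Z_n-m_n|\geq\tfrac12p_n.
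\]
By \eqref{EqAbel}, the map $b(\epsilon):=\E[Z\mid\epsilon]$ has the required property.
\end{proof}

We now use the signs to decide which points belong to the sample and which to a ghost sample. Averaging over the ghost sample shows that a batch of $M$ parameters reproduces a fixed fraction of the target. We write $Ty:=\int yg\,d\mu$.

\begin{lemma}\label{LemmaStep}
Let $y\in L^r(\mu)$, $M\in\N$, and $\theta:=(\theta_1,\dots,\theta_M)$. Then, there are measurable functions $c_1,\dots,c_M:\Theta^M\to[-\frac12,\frac12]$ and $\phi:\Theta^M\times\Theta\to[-\frac12,\frac12]$ such that
\begin{align}
\E\Big[\int\phi(\theta,\cdot)\,|y|^r\,d\mu\Big]&\geq\frac1{10}\Vert y\Vert_{L^r(\mu)}^r,\label{EqStep1}\\
\E\Big[\Big\Vert T\big(\phi(\theta,\cdot)y\big)-\frac1M\sum_{n=1}^Mc_n(\theta)y(\theta_n)g(\theta_n)\Big\Vert_X^r\Big]^{\frac1r}&\leq D_M^r(g)\,M^{-\frac1{r'}}\Vert y\Vert_{L^r(\mu)}.\label{EqStep2}
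\end{align}
If $y$ depends on a further parameter in a jointly measurable way, then so do $c_n$ and $\phi$.
\end{lemma}

\begin{proof}
For $\eta\in\Theta^M$ and $S\subseteq[M]$, let $\chi^S$ be the lexicographically first minimizer of $\Vert\sum_n\chi_ny(\eta_n)g(\eta_n)\Vert_X$ among the vectors in $\{-1,0,1\}^M$ with support $S$. Order the indices by decreasing $|y(\eta_n)|$, breaking ties by index. Lemma~\ref{LemmaCoupling} then gives $b(\eta,\cdot):\{-1,1\}^M\to[-1,1]^M$ such that
\begin{align}
\Big\Vert\sum_nb_n(\eta,s)y(\eta_n)g(\eta_n)\Big\Vert_X^r&\leq D_M^r(g)^r\sum_n|y(\eta_n)|^r\qquad\text{for all }s,\label{EqB1}\\
\E\Big[\sum_nb_n(\eta,\epsilon)\one_{\{\epsilon_n=1\}}|y(\eta_n)|^r\Big]&\geq\frac1{10}\sum_n|y(\eta_n)|^r.\label{EqB2}
\end{align}
The map $b(\eta,\cdot)$ depends only on the ordering and on $(\chi^S)_S$. These take finitely many values and are measurable in $\eta$ and in any further parameter of $y$.

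Let $\theta'$ be an independent copy of $\theta$, and let $\epsilon$ be a Rademacher vector independent of both. Put $\eta_n:=\theta_n'$ if $\epsilon_n=1$, and $\eta_n:=\theta_n$ otherwise. Then $\eta$ has law $\mu^{\otimes M}$ and is independent of $\epsilon$. With $B:=b(\eta,\epsilon)$, we define
\[
c_n(\theta):=-\E\big[B_n\one_{\{\epsilon_n=-1\}}\,\big|\,\theta\big],\qquad
\phi(\theta,\vartheta):=\frac1M\sum_{n=1}^M\E\big[B_n\one_{\{\epsilon_n=1\}}\,\big|\,\theta,\ \theta_n'=\vartheta\big].
\]
Here, conditioning means integrating over the remaining independent variables. Hence, these functions are jointly measurable and bounded by $1/2$. By Fubini's theorem,
\[
\E\Big[\int\phi(\theta,\cdot)|y|^rd\mu\Big]=\frac1M\E\Big[\sum_nB_n\one_{\{\epsilon_n=1\}}|y(\eta_n)|^r\Big],
\]
so \eqref{EqStep1} follows from \eqref{EqB2} by conditioning on $\eta$. In the same way,
\[
\E\Big[\frac1M\sum_nB_ny(\eta_n)g(\eta_n)\,\Big|\,\theta\Big]=T\big(\phi(\theta,\cdot)y\big)-\frac1M\sum_nc_n(\theta)y(\theta_n)g(\theta_n).
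\]
Jensen's inequality and \eqref{EqB1} now give \eqref{EqStep2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmAR}]
We may assume that $\Vert y\Vert_{L^r(\mu)}=1$. Put $\gamma:=1/(5r)$, $\tau:=1/(200r)$, and $M_k:=\lfloor N\tau e^{-\tau k}\rfloor$ for $k\geq1$. Let $K\geq0$ be the number of $k$ with $M_k\geq1$. Since $\sum_{k\geq1}\tau e^{-\tau k}\leq1$, there are disjoint batches $P_1,\dots,P_K\subseteq[N]$ with $|P_k|=M_k$.

Set $y_0:=y$. For $k=1,\dots,K$, the random function $y_{k-1}$ will depend only on the earlier batches. We apply Lemma~\ref{LemmaStep} to $y_{k-1}$ and $(\theta_n)_{n\in P_k}$, conditionally on these batches. This yields a random function $\phi_k$ on $\Theta$ and random variables $(c_n)_{n\in P_k}$, and we define
\[
y_k:=(1-\gamma\phi_k)y_{k-1},\qquad Y_n:=\frac{\gamma}{M_k}c_ny_{k-1}(\theta_n)\quad\text{for }n\in P_k.
\]
All other $Y_n$ are zero. As $|\phi_k|\leq1/2$, we have $0\leq(1-\gamma\phi_k)^r\leq e^{-\phi_k/5}\leq1-\phi_k/5+1/100$. Thus, \eqref{EqStep1} gives $\E\Vert y_k\Vert_{L^r(\mu)}^r\leq\frac{99}{100}\E\Vert y_{k-1}\Vert_{L^r(\mu)}^r$, and therefore
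\begin{equation}\label{EqDecay}
\E\big[\Vert y_k\Vert_{L^r(\mu)}^r\big]^{\frac1r}\leq e^{-2\tau k}.
\end{equation}
By telescoping,
\[
x-G_N=Ty_K+\gamma\sum_{k=1}^K\Big(T(\phi_ky_{k-1})-\frac1{M_k}\sum_{n\in P_k}c_ny_{k-1}(\theta_n)g(\theta_n)\Big).
\]
Using $\Vert Ty_K\Vert_X\leq D_1^r(g)\Vert y_K\Vert_{L^r(\mu)}$, Minkowski's inequality, \eqref{EqStep2}, and \eqref{EqDecay}, we obtain
\[
\E\left[\Vert x-G_N\Vert_X^r\right]^{\frac1r}\leq D_N^r(g)\big(e^{-2\tau K}+\Sigma\big),\qquad\Sigma:=\gamma\sum_{k=1}^KM_k^{-\frac1{r'}}e^{-2\tau(k-1)}.
\]
Since $M_{K+1}=0$, we have $e^{-2\tau K}\leq e^{-\tau K}<e^\tau/(N\tau)\leq202r/N$. For $k\leq K$, we have $M_k\geq N\tau e^{-\tau k}/2$, and hence $M_k^{-1/r'}\leq2\tau^{-1}e^{\tau k}N^{-1/r'}$. It follows that
\[
\Sigma\leq2\gamma e^{2\tau}\tau^{-2}N^{-\frac1{r'}}\leq16200\,r\,N^{-\frac1{r'}},
\]
which proves the first bound in \eqref{EqAR}. Finally, $y_{k-1}$ is independent of $(\theta_n)_{n\in P_k}$, so \eqref{EqDecay} gives $\E[\sum_{n\in P_k}|Y_n|^r]^{1/r}\leq\gamma M_k^{-1/r'}e^{-2\tau(k-1)}$. Hence $\E[\sum_n|Y_n|^r]^{1/r}\leq\Sigma$, which proves the second bound.
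\end{proof}

\subsection{Proof of Corollary~\ref{CorInfra}}

\begin{proof}
For $x\neq0$, choose a representation $\xi$ with $\E[\Vert\xi(\theta_1)\Vert_X^r]^{1/r}\leq2\Vert x\Vert_{\Barron}$. We apply Theorem~\ref{ThmAR} to $y:=\Vert\xi\Vert_X$ and to the feature map $\xi/\Vert\xi\Vert_X$, where $0/0:=0$. The resulting model belongs to $\mathcal{RG}_N$ and satisfies, in any separable Banach space,
\begin{equation}\label{EqSpace}
\E\left[\Vert x-G_N\Vert_X^r\right]^{\frac1r}\leq2C_0\,r\,D_N^r(\mathrm{id})\,N^{-\frac1{r'}}\Vert x\Vert_{\Barron}.
\end{equation}
It remains to note that $D_N^r(\mathrm{id})\leq I_t(X)N^{1/\min(r,t)-1/r}$ by H\"older's inequality.
\end{proof}

\section{Proof of results in Section~\ref{SecChar}}\label{SecProofsChar}

\subsection{Fractional colorings}\label{SecFrac}

A good readout gives a linear combination of small norm, but its coefficients may be unbounded. We have to turn it into a choice of signs. The first lemma shows that bounded coefficients suffice. We call $(\vartheta_i,a_i,\lambda_i)_{i\in[n]}$ a \emph{configuration} if $\vartheta_i\in\Theta$, $|a_i|\leq\lambda_i$, and $\sum_i\lambda_i^r=1$.

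\begin{lemma}\label{LemmaRound}
Let $n\in\N$, $c\in(0,1]$, and $\Gamma>0$. Suppose that for every configuration of length $n$ there is some $b\in[-1,1]^n$ with
\begin{equation}\label{EqFrac}
\sum_{i=1}^nb_i^2\lambda_i^r\geq c\qquad\text{and}\qquad\Big\Vert\sum_{i=1}^nb_ia_ig(\vartheta_i)\Big\Vert_X\leq\Gamma.
\end{equation}
Then $D_n^r(g)\leq4r\Gamma/c$.
\end{lemma}

\begin{proof}
Fix $\vartheta_1,\dots,\vartheta_n$ and $\Vert a\Vert_r\leq1$. For $z\in[-1,1]^n$, put $w_i:=1-z_i^2$ and $\Phi(z):=\sum_i|a_i|^r\sqrt{w_i}$. If $\Phi(z)>0$, let $b$ be the vector associated with the configuration
\[
\big(\vartheta_i,\ a_iw_i\Phi(z)^{-\frac1r},\ |a_i|w_i^{\frac1{2r}}\Phi(z)^{-\frac1r}\big)_{i\in[n]},
\]
and set $z_i^\pm:=z_i\pm w_ib_i/2$. Since $|z_i|+w_i/2\leq1$, we have $z^\pm\in[-1,1]^n$, and
\begin{equation}\label{EqIncrement}
\Big\Vert\sum_i(z_i^\pm-z_i)a_ig(\vartheta_i)\Big\Vert_X\leq\tfrac12\Gamma\,\Phi(z)^{\frac1r}.
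\end{equation}
If $w_i>0$, then $1-(z_i^\pm)^2=w_i(P\mp Q)$ with $P:=1-w_ib_i^2/4$ and $Q:=z_ib_i$. Here $|Q|\leq P\leq1$, so
\[
\Big(\frac{\sqrt{P+Q}+\sqrt{P-Q}}2\Big)^2=\frac{P+\sqrt{P^2-Q^2}}2\leq P-\frac{Q^2}4=1-\frac{b_i^2}4\leq\Big(1-\frac{b_i^2}8\Big)^2.
\]
By the first inequality in \eqref{EqFrac}, the mean of $\Phi(z^+)$ and $\Phi(z^-)$ is thus at most $(1-c/8)\Phi(z)$.

Starting at $z=0$, we repeatedly move to the point $z^\pm$ with the smaller value of $\Phi$, and stay in place if $\Phi=0$. After $k$ steps, $\Phi\leq(1-c/8)^k$. A limit point $z^*$ satisfies $\Phi(z^*)=0$, that is, $|z_i^*|=1$ whenever $a_i\neq0$. By \eqref{EqIncrement},
\[
\Big\Vert\sum_iz_i^*a_ig(\vartheta_i)\Big\Vert_X\leq\frac\Gamma2\sum_{k\geq0}\Big(1-\frac c8\Big)^{\frac kr}\leq\frac{4r\Gamma}c.\qedhere
\]
\end{proof}

For vectors of comparable size, we use Elton's theorem \cite{elton} in the following form. \emph{For every $\delta\in(0,1)$ there is some $\kappa\in(0,1]$ with the following property. Let $p$ be a seminorm on $\R^n$ which is at most $1$ on the standard basis vectors and satisfies $\E[p(\epsilon)]\geq\delta n$. Then, there is a set $S\subseteq[n]$ with $|S|\geq\kappa n$ such that $p(v)\geq\kappa\Vert v\Vert_1$ for all $v$ supported in $S$.}

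\begin{lemma}\label{LemmaBlock}
There are absolute constants $n_0\geq2$ and $C_1$ such that the following holds. Let $A>0$ and $\alpha\in(0,1]$, and suppose that $\beta_N(g)\leq AN^{-\alpha}$ for all $N$. Let $n\geq n_0$ and $d:=\lceil n/(\log_2n)^2\rceil$, and let $x_i=a_ig(\vartheta_i)$ with $|a_i|\leq1$ for $i\in[n]$. Then, there are $b^1,\dots,b^d\in[-1,1]^n$ such that, for all $l$ and all $l'\neq l$,
\[
\Vert b^l\Vert_2^2\geq\frac n{36},\qquad|\langle b^l,b^{l'}\rangle|\leq1,\qquad\Big\Vert\sum_{i=1}^nb_i^lx_i\Big\Vert_X\leq C_1An^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ with $\delta^{-4\delta}\frac{1+\delta}{1-\delta}\leq2^{1/20}$, and let $\kappa$ be given by Elton's theorem. Choose $n_0$ such that $2(5n)^d\leq2^{n/20}$ for all $n\geq n_0$. Put $W:=2A\kappa^{-2}n^{-\alpha}$ and consider the seminorm
\[
p(u):=\inf_{v\in\R^n}\Big(\Vert u-v\Vert_1+\frac1W\Big\Vert\sum_iv_ix_i\Big\Vert_X\Big)\leq\Vert u\Vert_1.
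\]
If $\E[p(\epsilon)]\geq\delta n$, then $\Vert\sum_iv_ix_i\Vert_X\geq Wp(v)\geq\kappa W\Vert v\Vert_1$ for all $v$ supported in some set $S$ with $|S|\geq\kappa n$. Hence $0<|a_i|\leq1$ on $S$, and the vectors $(g(\vartheta_i))_{i\in S}$ satisfy the same lower bound. This gives $\kappa W\leq A(\kappa n)^{-\alpha}\leq\kappa W/2$, a contradiction.

By Markov's inequality, there is therefore a set $\mathcal{S}$ of at least $2^{n-1}$ sign vectors $s$, each with some $v^s\in\R^n$ such that
\[
\Vert v^s-s\Vert_1\leq2\delta n\qquad\text{and}\qquad\Big\Vert\sum_iv_i^sx_i\Big\Vert_X\leq2\delta nW.
\]
Let $k^s\in\mathbb{Z}^n$ be a nearest integer vector to $v^s-s$. Then $\Vert k^s\Vert_1\leq4\delta n$, and $\widetilde v^s:=v^s-k^s$ lies in $s+[-\frac12,\frac12]^n$. The number of possible $k^s$ is at most
\[
\sum_{k\in\mathbb{Z}^n}\delta^{\Vert k\Vert_1-4\delta n}=\Big(\delta^{-4\delta}\,\frac{1+\delta}{1-\delta}\Big)^n\leq2^{\frac n{20}}.
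\]

Suppose that $b^1,\dots,b^{l-1}$ have been chosen, where $l\leq d$. We classify the $s\in\mathcal{S}$ by $k^s$ and by the integers $\lfloor\langle\widetilde v^s,b^{l'}\rangle\rfloor$ for $l'<l$, each of which takes at most $5n$ values. Some class has at least $2^{0.9n}$ elements. A Hamming ball of radius $n/4$ has at most $2^{0.82n}$ elements, so this class contains $s$ and $s'$ which differ in more than $n/4$ coordinates. We set
\[
b^l:=\tfrac13(v^s-v^{s'})=\tfrac13(\widetilde v^s-\widetilde v^{s'})\in[-1,1]^n.
\]
Then $|b_i^l|\geq1/3$ whenever $s_i\neq s_i'$, and $|\langle b^l,b^{l'}\rangle|\leq1/3$ for $l'<l$. Moreover, $\Vert\sum_ib_i^lx_i\Vert_X\leq\frac43\delta nW$, so we can take $C_1:=3\kappa^{-2}$.
\end{proof}

Both theorems use the following \emph{dyadic decomposition}. Assume that $\beta_N(g)\leq AN^{-\alpha}$ as in Lemma~\ref{LemmaBlock}, and let $j_0:=\lceil\log_2n_0\rceil$. Consider a configuration of length $n$ with $\lambda_1\geq\dots\geq\lambda_n$, and put $x_i:=a_ig(\vartheta_i)$. If $\lambda_1^r\geq2^{-j_0-2}$, then $b:=(1,0,\dots,0)$ satisfies \eqref{EqFrac} with $c=2^{-j_0-2}$ and $\Gamma=A$. When verifying \eqref{EqFrac}, we may thus assume that $\lambda_1^r<2^{-j_0-2}$.

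Set $a_i=\lambda_i=0$ and $x_i=0$ for $i>n$; these coordinates are dropped at the end. Define
\[
\mathcal{J}:=\{j_0,\dots,\lfloor\log_2n\rfloor\},\qquad Q_j:=\{2^j,\dots,2^{j+1}-1\},\qquad\sigma_j:=2^{\frac jr}\lambda_{2^j}.
\]
Then $|\mathcal{J}|\geq2$, and the monotonicity of $(\lambda_i)_i$ gives
\begin{equation}\label{EqSigma}
\sigma_j\leq1,\qquad\sum_{j\in\mathcal{J}}\sigma_j^r\leq2,\qquad\sum_{j\in\mathcal{J}}\sigma_{j+1}^r\geq\sum_{i\geq2^{j_0+1}}\lambda_i^r\geq\frac12.
\end{equation}
For $j\in\mathcal{J}$, we apply Lemma~\ref{LemmaBlock} to $(x_i/\lambda_{2^j})_{i\in Q_j}$, where $0/0:=0$. This gives $d_j:=\lceil2^j/j^2\rceil$ vectors $b^{j,l}\in[-1,1]^{Q_j}$ whose pairwise inner products have modulus at most $1$. With $S_{j,l}:=\sum_{i\in Q_j}b_i^{j,l}x_i$, they satisfy
\begin{equation}\label{EqBlocks}
\Vert S_{j,l}\Vert_X\leq C_1A\,\sigma_j\,2^{j(\frac1{r'}-\alpha)}\qquad\text{and}\qquad\sum_{i\in Q_j}(b_i^{j,l})^2\lambda_i^r\geq\frac{\sigma_{j+1}^r}{72}.
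\end{equation}

\subsection{Proof of Theorem~\ref{ThmFixed}}

\begin{proof}
Theorem~\ref{ThmAR} shows that \ref{Fix3} implies \ref{Fix1}. The choice $a_n:=N^{-1/r}$ shows that \ref{Fix3} implies \ref{Fix4}, and the choice $a:=s/N$ shows that \ref{Fix4} implies \ref{Fix2}.

Assume \ref{Fix1}. Let $L\geq2$ and suppose that $\Vert\sum_{j\leq L}a_jg(\vartheta_j)\Vert_X\geq\beta\Vert a\Vert_1$ for all $a$, where $\beta>0$. Take $\mu$ uniform on the distinct points $\vartheta_1,\dots,\vartheta_L$, and let $y:=1$ and $N:=\lfloor L/2\rfloor$. At least $L/2$ of these points are not drawn, and each of them has coefficient $1/L$ in $x-G_N$. Hence $\beta/2\leq C\lfloor L/2\rfloor^{-\alpha}$, which proves \ref{Fix2}.

Finally, assume \ref{Fix2} for some $\alpha\neq1/r'$, where we may suppose that $\alpha\leq1$. In the dyadic decomposition, let $b$ equal $b^{j,1}$ on $Q_j$ for $j\in\mathcal{J}$, and zero elsewhere. By \eqref{EqSigma} and \eqref{EqBlocks}, it satisfies \eqref{EqFrac} with $c=1/144$ and
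\[
\Gamma=C_1A\sum_{j\in\mathcal{J}}2^{j(\frac1{r'}-\alpha)}=\mathcal{O}\big(n^{\max(\frac1{r'}-\alpha,0)}\big).
\]
Lemma~\ref{LemmaRound} yields \ref{Fix3} if $\alpha<1/r'$, and the last assertion if $\alpha>1/r'$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmMain} and Corollary~\ref{CorAnswer}}

For $\alpha=1/r'$, the preceding sum grows like $\log n$. To remove this loss, we apply the approximation property a second time, now to the block sums $S_{j,l}$.

For $L\geq2$, let $\mathcal{I}_L$ be the set of values of $\lfloor L/2\rfloor$ independent uniform elements of $[L]$. Let $\Lambda(X)\in[0,\infty]$ be the least constant such that all $L\geq2$ and $u_1,\dots,u_L\in X$ satisfy
\begin{equation}\label{EqLambda}
\E\Big[\dist\Big(\sum_{j=1}^Lu_j,\ \linspan\{u_j:j\in\mathcal{I}_L\}\Big)^r\Big]^{\frac1r}\leq\Lambda(X)\Big(\sum_{j=1}^L\Vert u_j\Vert_X^r\Big)^{\frac1r}.
\end{equation}
We also use Mazur's classical observation that for each finite dimensional subspace $E\subseteq X$ there is a closed subspace $E^\sharp$ of finite codimension such that
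\begin{equation}\label{EqMazur}
\Vert v\Vert_X\leq2\Vert v+z\Vert_X\quad\text{and hence}\quad\Vert z\Vert_X\leq3\Vert v+z\Vert_X\qquad\text{for all }v\in E,\ z\in E^\sharp.
\end{equation}
Indeed, one takes the common kernel of finitely many functionals in $B_{X^*}$ which norm $E$ up to a factor $2$.

\begin{proposition}\label{PropKey}
Let $r\in(1,2]$. If $\Lambda(X)<\infty$, then $X$ has infratype $r$.
\end{proposition}

\begin{proof}
We may assume that $X$ is infinite dimensional. If $u_1,\dots,u_L\in B_X$ satisfy $\Vert\sum_ja_ju_j\Vert_X\geq\beta\Vert a\Vert_1$ for all $a$, then the distance in \eqref{EqLambda} is at least $\beta L/2$. Thus $\beta_N(\mathrm{id})\leq AN^{-1/r'}$ with $A:=\max(1,2\Lambda(X))$. We use the dyadic decomposition with $g:=\mathrm{id}$ and $\alpha:=1/r'$. By Lemma~\ref{LemmaRound}, it suffices to verify \eqref{EqFrac} with constants that depend neither on the configuration nor on $n$.

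First, we perturb the block sums so that large coefficients become visible in the norm. Let $E:=\linspan\{x_1,\dots,x_n\}$. By Auerbach's lemma, there are unit vectors $(z_j)_{j\in\mathcal{J}}$ in $E^\sharp$ such that $\max_j|t_j|\leq\Vert\sum_jt_jz_j\Vert_X$ for all scalars $t_j$. Let $l_j$ be independent and uniform on $[d_j]$, and put
\[
u_j:=S_{j,l_j}+j^{-2}z_j,\qquad j\in\mathcal{J}.
\]
By \eqref{EqSigma} and \eqref{EqBlocks}, we have $(\sum_j\Vert u_j\Vert_X^r)^{1/r}\leq2C_1A+2$. Let $\mathcal{I}\subseteq\mathcal{J}$ be a copy of $\mathcal{I}_{|\mathcal{J}|}$, independent of $(l_j)_j$. For each of the finitely many values of $(\mathcal{I},(l_j)_j)$, we choose a best approximation in \eqref{EqLambda}. This gives random coefficients $h_j$, with $h_j=1$ for $j\notin\mathcal{I}$, such that
\[
R:=\Big\Vert\sum_{j\in\mathcal{J}}h_ju_j\Big\Vert_X\qquad\text{satisfies}\qquad\E[R^r]^{\frac1r}\leq K:=A(2C_1A+2).
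\]
It follows from \eqref{EqMazur} that
\begin{equation}\label{EqTags}
\Big\Vert\sum_{j\in\mathcal{J}}h_jS_{j,l_j}\Big\Vert_X\leq2R\qquad\text{and}\qquad|h_j|\leq3j^2R.
\end{equation}

Next, we freeze the blocks which were not drawn and average over the others. Let $\E'$ denote the conditional expectation given $\mathcal{I}$ and $(l_j)_{j\notin\mathcal{I}}$. Since $\PP[j\in\mathcal{I}]\leq1/2$, the probability that $\mathcal{I}$ carries more than two thirds of $\sum_{j\in\mathcal{J}}\sigma_{j+1}^r$ is at most $3/4$. Moreover, $\PP[\E'[R^r]>5K^r]\leq1/5$. Hence, we can fix values of $\mathcal{I}$ and $(l_j)_{j\notin\mathcal{I}}$ such that
\begin{equation}\label{EqFreeze}
\sum_{j\in\mathcal{J}\setminus\mathcal{I}}\sigma_{j+1}^r\geq\frac16\qquad\text{and}\qquad\E'[R^r]^{\frac1r}\leq5K.
\end{equation}
Define $v^j:=\E'[h_jb^{j,l_j}]\in\R^{Q_j}$. Then $v^j=b^{j,l_j}$ for $j\notin\mathcal{I}$, and \eqref{EqTags} gives
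\begin{equation}\label{EqV}
\Big\Vert\sum_{j\in\mathcal{J}}\sum_{i\in Q_j}v_i^jx_i\Big\Vert_X\leq10K.
\end{equation}

Now, we show that $v^j$ has few large entries for $j\in\mathcal{I}$. Equip $[d_j]$ with the uniform probability measure and consider the operator
\[
h\mapsto\frac1{d_j}\sum_{l=1}^{d_j}h(l)\,b^{j,l}.
\]
Its norm from $L^1$ to $\ell^\infty$ is at most $1$. The Gram matrix of $(b^{j,l})_l$ has norm at most $2^j+d_j$, so the norm of the operator from $L^2$ to $\ell^2$ is at most $(1+2^j/d_j)^{1/2}\leq2j$. Both bounds also hold for complex scalars. Since $r\leq2$, the Riesz--Thorin theorem shows that its norm from $L^r$ to $\ell^{r'}$ is at most $2j$. Under $\E'$, the index $l_j$ is still uniform, so $v^j$ is the image of $l\mapsto\E'[h_j\mid l_j=l]$. By Jensen's inequality, \eqref{EqTags}, and \eqref{EqFreeze}, we get $\Vert v^j\Vert_{r'}\leq30Kj^3$, and therefore
\begin{equation}\label{EqLarge}
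\sum_{i\in Q_j:\,|v_i^j|>1}|v_i^j|\leq(30Kj^3)^{r'}.
\end{equation}

Finally, let $b_i:=v_i^j$ if $j\in\mathcal{J}$, $i\in Q_j$, and $|v_i^j|\leq1$, and let $b_i:=0$ otherwise. The blocks with $j\notin\mathcal{I}$ are unchanged, so \eqref{EqBlocks} and \eqref{EqFreeze} give $\sum_ib_i^2\lambda_i^r\geq1/432$. Since $\Vert x_i\Vert_X\leq2^{-j/r}$ for $i\in Q_j$, it follows from \eqref{EqV} and \eqref{EqLarge} that
\[
\Big\Vert\sum_ib_ix_i\Big\Vert_X\leq10K+\sum_{j\geq1}2^{-\frac jr}(30Kj^3)^{r'}.
\]
The right-hand side is finite and depends only on $r$ and $\Lambda(X)$, which proves \eqref{EqFrac}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Corollary~\ref{CorInfra} shows that \ref{Main1} implies \ref{Main2}, and \ref{Main2} clearly implies \ref{Main3}. Suppose that $X$ fails infratype $r$, so that $X$ is infinite dimensional. We construct a counterexample to \ref{Main3}.

First, every closed subspace $X'$ of finite codimension also fails infratype $r$. To see this, write $X=X'\oplus F$ with $0<\dim F<\infty$, and let $E\subseteq X'$ be finite dimensional. By Auerbach's lemma, there is an isomorphism $J$ from $F$ onto a subspace of $X'\cap E^\sharp$ with $\Vert J\Vert,\Vert J^{-1}\Vert\leq\dim F$. By \eqref{EqMazur}, the map $v+f\mapsto v+Jf$ embeds $E\oplus F$ into $X'$ with a distortion bounded independently of $E$. Thus, infratype $r$ of $X'$ would pass to $X$. By Proposition~\ref{PropKey}, we conclude that $\Lambda(X')=\infty$.

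Put $X_0:=X$. Given $X_{k-1}$, choose $u_1^k,\dots,u_{L_k}^k\in X_{k-1}$ with $\sum_j\Vert u_j^k\Vert_X^r=1$ for which the left-hand side of \eqref{EqLambda} is at least $8^k$. This forces $L_k^{1/r'}\geq8^k$. Let $E_k$ be the span of these vectors, and set $X_k:=X_{k-1}\cap(E_1+\dots+E_k)^\sharp$. Applying \eqref{EqMazur} to two consecutive partial sums shows that every convergent series $z=\sum_kz_k$ with $z_k\in E_k$ satisfies
\begin{equation}\label{EqFDD}
\Vert z_k\Vert_X\leq4\Vert z\Vert_X\qquad\text{for all }k.
\end{equation}

On $\Theta:=\{(k,j):k\in\N,\ j\in[L_k]\}$, define $\mu(\{(k,j)\}):=2^{-k}/L_k$ and $g(k,j):=2^{-k}L_k^{1/r}u_j^k$. Then $\E\Vert g(\theta_1)\Vert_X^r\leq1$, so that
\[
x:=\E[g(\theta_1)]=\sum_{k\geq1}4^{-k}L_k^{-\frac1{r'}}\sum_{j=1}^{L_k}u_j^k\in\Barron.
\]
Fix $k$, let $N:=\lfloor L_k/2\rfloor$, and let $G_N\in\mathcal{RG}_N$. By \eqref{EqFDD},
\[
4\Vert x-G_N\Vert_X\geq4^{-k}L_k^{-\frac1{r'}}\dist\Big(\sum_ju_j^k,\ \linspan\big\{u_j^k:(k,j)\in\{\theta_1,\dots,\theta_N\}\big\}\Big).
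\]
Replace each draw outside the $k$-th block by an independent uniform element of that block. This only enlarges the span, and the resulting index set has the law of $\mathcal{I}_{L_k}$. Since $L_k\leq3N$, we obtain $\E[\Vert x-G_N\Vert_X^r]^{1/r}\geq2^kN^{-1/r'}/12$. Letting $k\to\infty$ shows that \ref{Main3} fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorAnswer}]
For $r\leq t$, the claim follows from Theorem~\ref{ThmMain} and Remark~\ref{RemTalagrand}. For $r>t$, we apply Theorem~\ref{ThmFixed} with $g:=\mathrm{id}$ and $\alpha:=1-1/t$. Its condition~\ref{Fix4} is equal-norm infratype $t$. The bound \eqref{EqNS} implies its condition~\ref{Fix1}, because $\Vert x\Vert_{\Barron}\leq\Vert y\Vert_{L^r(\mu)}$. Conversely, its condition~\ref{Fix3} implies \eqref{EqNS} by \eqref{EqSpace}.
\end{proof}

\subsection{Proof of Corollary~\ref{CorRN}}

We use two standard entropy bounds for uniformly bounded classes in $L^2$ of a probability measure (see \cite[Theorems~2.6.7 and~2.6.9]{vdvw}). If the subgraphs of a class shatter no set of $m+1$ points, then its covering numbers are at most $C\varepsilon^{-2m}$ for $\varepsilon\leq1$. For any class with such covering numbers, the covering numbers of its closed convex hull are at most $\exp(C'\varepsilon^{-2m/(m+1)})$. The constants do not depend on the measure.

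\begin{proof}[Proof of Corollary~\ref{CorRN}]
The map $g$ is bounded and continuous. By Theorems~\ref{ThmFixed} and~\ref{ThmAR}, it suffices to show that $\beta_N(g)=\mathcal{O}(N^{-\alpha})$. Put $k:=0$ in case~\ref{RN1}, and let $C$ denote constants depending only on $m$, $k$, and $\rho$.

Let $N$ be large and suppose that $g_i:=g(a_i,b_i)$ satisfy $\Vert\sum_{i\leq N}t_ig_i\Vert_X\geq\beta\Vert t\Vert_1$ for all $t\in\R^N$, where $\beta>0$. In case~\ref{RN2}, we absorb the denominator into $(a_i,b_i)$, so that $g_i=\rho(a_i^\top\cdot-b_i)$ with $\Vert a_i\Vert_2\leq1$. Let $F\subseteq\R^N$ be the closed convex hull of the vectors $\pm(\partial_\gamma g_i(u))_i$ with $|\gamma|\leq k$ and $u\in U$. Its support function is $t\mapsto\Vert\sum_it_ig_i\Vert_X$, and hence $F\supseteq[-\beta,\beta]^N$.

Put $\psi:=\rho$ in case~\ref{RN1} and $\psi:=\one_{(0,\infty)}$ in case~\ref{RN2}. We regard $\mathcal{H}:=\{(\psi(a_i^\top u-b_i))_i:u\in U\}$ as a class of functions on $[N]$. Its subgraphs shatter no $m+1$ points $(i_l,t_l)$. Otherwise, take $c\neq0$ with $\sum_lc_la_{i_l}=0$. Choose $u$ whose subgraph contains exactly the points with $c_l>0$, and $u'$ whose subgraph contains exactly those with $c_l<0$. Since $\psi$ is non-decreasing, $c_la_{i_l}^\top(u-u')>0$ whenever $c_l\neq0$, which is impossible.

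Let $K$ be the closed convex hull of $\pm\mathcal{H}$ in case~\ref{RN1}, and of $\{\pm(a_i^\gamma v_i)_i:v\in\mathcal{H},\ |\gamma|=q\}$ in case~\ref{RN2}. By the two entropy bounds, $K$ can be covered by $\exp(C\varepsilon^{-2m/(m+1)})$ Euclidean balls of radius $\varepsilon\sqrt N$, for every $\varepsilon>0$. We claim that
\begin{equation}\label{EqTaylor}
F\subseteq V+hK\qquad\text{for a subspace $V$ with }\dim V\leq N/2,
\end{equation}
where $h:=1$ in case~\ref{RN1} and $h:=CN^{-(q-k)/m}$ in case~\ref{RN2}.

In case~\ref{RN1}, take $V:=\{0\}$. In case~\ref{RN2}, let $V$ be spanned by the vectors $(\partial_\gamma g_i(z))_i$, where $|\gamma|<q$ and $z$ runs through a $CN^{-1/m}$-net of $U$. The net can be chosen such that $\dim V\leq N/2$. Given $u\in U$ and $|\gamma|\leq k$, let $z$ be a nearest point of the net and put $p:=q-|\gamma|\geq q-k$. The Taylor polynomial of $(\partial_\gamma g_i)_i$ of degree $p-1$ at $z$ takes values in $V$. The $i$-th coordinate of the remainder at $u$ is
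\[
\frac{q!}{(p-1)!}\int_0^1(1-s)^{p-1}a_i^\gamma\big(a_i^\top(u-z)\big)^p\,\psi\big(a_i^\top(z+s(u-z))-b_i\big)\,ds.
\]
Expanding the $p$-th power shows that the remainder lies in $C\Vert u-z\Vert_2^pK\subseteq hK$. Since $V+hK$ is closed, convex, and symmetric, this proves \eqref{EqTaylor}.

Finally, let $P$ be the orthogonal projection onto $V^\perp$, whose dimension is $d\geq N/2$. By the volume formula for zonotopes and the Cauchy--Binet formula, $P[-\beta,\beta]^N$ has $d$-dimensional volume at least $(2\beta)^d$. A $d$-dimensional ball of radius $\beta\sqrt N/6$ has volume at most $(\beta\sqrt N/6)^d(2\pi e/d)^{d/2}\leq\beta^d$. Thus, at least $2^{N/2}$ such balls are needed to cover $P[-\beta,\beta]^N\subseteq hPK$. It follows that $N\leq C(h/\beta)^{2m/(m+1)}$, that is, $\beta\leq ChN^{-1/2-1/(2m)}\leq CN^{-\alpha}$.
\end{proof}

\end{document}
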